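# Importance Sampling Policy Evaluation with One Trajectory per Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression importance sampling fits one behavior policy to a data set and places it in the denominator of the importance weights. We ask what to fit when each of the $m$ trajectories comes from its own unrecorded policy, and what the missing records cost. Our estimator cuts a trajectory short once it is clearly atypical of the evaluation policy, then fits a maximum likelihood mixture of policies. In every finite Markov decision process, its squared error is with high probability within a factor $\kappa$ of the standard bound for recorded policies, even if the policies were chosen adaptively. For a fixed tabular policy class, $\kappa$ is polylogarithmic in $m$ and the horizon $L$. For a log-linear class with $d$ parameters, $\kappa$ is $L^{(d-1)/2}$ up to logarithms. We prove that no estimator has a smaller exponent, even when the policies are drawn independently.

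## 1 Introduction

Logged decisions rarely come from a single decision maker. An agent changes its exploration rate between episodes, and different clinicians treat different patients. Often the actions are stored but the policies are not. Off-policy evaluation must then estimate the expected return of a new policy from many unknown policies, each seen once.

Hanna, Niekum and Stone (2019) showed that estimating the behavior policy can make importance sampling more accurate. Their problem statement gives every trajectory its own behavior policy. Their regression importance sampling (RIS) estimator and its analysis, however, involve only one. Restoring the index raises a question that, to our knowledge, has not been studied: *how much data does it cost to estimate the denominator when every trajectory has a different unknown policy?*

The horizon is what makes this question difficult. Longer trajectories tell more policies apart, so the pooled data become harder to model as $L$ grows. We show that the part of the model that matters for one evaluation policy is much smaller than the whole. For tabular classes the cost is polylogarithmic in $L$. For log-linear classes we determine the exact worst-case exponent, $(d-1)/2$. We need no value model or mixing assumption, and no bound depends on the number of states.

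## 2 Preliminaries

We first fix the model and the benchmark.

### 2.1 Notation

The environment is an episodic Markov decision process (MDP) with horizon $L\ge2$ and finitely many states, actions and reward values. A trajectory $h$ has return $g(h)\in[0,1]$. Under a policy $\pi$, a trajectory or prefix $h$ has probability
$$P_\pi(h)=p(h)\,w_\pi(h),\qquad w_\pi(h)=\prod_t\pi(a_t\mid s_t),$$
where $p$ collects the unknown environment probabilities. We write $P_e$ and $w_e$ for the evaluation policy $\pi_e$. The target is $v(\pi_e)=\sum_hP_e(h)g(h)$.

We know a compact class $\Pi$ of Markov policies that contains $\pi_e$. Before episode $i$, a policy $\pi_i\in\Pi$ is selected, possibly using earlier episodes and outside randomness. Given the past and this selection, $H_i\sim P_{\pi_i}$. We observe only $H_1,\dots,H_m$, with $m\ge2$.

### 2.2 Importance Sampling

Ordinary importance sampling (OIS) averages $g(H_i)w_e(H_i)/w_{\pi_i}(H_i)$. RIS($n$) replaces all the $\pi_i$ by one maximum likelihood policy that conditions on the current state and the previous $n$ steps.

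Define the pooled distribution and its *coverage* of $\pi_e$ by
$$\bar P=\frac1m\sum_{i=1}^mP_{\pi_i},\qquad C=\sum_h\frac{P_e(h)^2}{\bar P(h)}\in[1,\infty],$$
with $0/0=0$. Both may be random.

If the policies are recorded and fixed in advance, the weights $P_e/\bar P$ of Veach and Guibas (1995) give an unbiased estimate with variance at most $C/m$. This is our benchmark.

## 3 Heterogeneous Behavior in Importance Sampling

Two examples show that neither OIS nor RIS meets the benchmark.

**Two policies.** Fix $n\le L-2$. Let the state be the time step, let the actions be $\pm$, and let $g\equiv1$. Half of the trajectories come from $\pi_e$, which always plays $+$. The rest come from a policy that plays $-$ exactly at the times divisible by $n+1$.

At those times the two policies have identical $n$-step histories, so count-based RIS($n$) assigns probability $1/2$ to $+$. For every even $m$ its estimate is $2^{\lceil L/(n+1)\rceil-1}$, although $v(\pi_e)=1$ and $C=2$. A pool of Markov policies need not be Markov of any order below $L-1$.

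**A slowly changing policy.** In any MDP with two actions, let $\pi_i$ play the first action with probability $\theta_i=\frac14+\frac{i}{2m}$, and let $\pi_e$ be uniform. Suppose $m\ge\sqrt L$. At least $m/(2\sqrt L)$ indices have $|\theta_i-\frac12|\le\frac1{4\sqrt L}$. Each of them satisfies
$$\sum_h P_e^2/P_{\pi_i}=\big(4\theta_i(1-\theta_i)\big)^{-L}\le4/3.$$
By convexity, $C\le3\sqrt L$.

Nevertheless, OIS with the true policies tends to zero in probability if $L\to\infty$ and $\log m=o(L)$. To see this, fix $\varepsilon>0$. The indices with $|\theta_i-\frac12|\le\varepsilon$ contribute at most $4\varepsilon+1/m$ in expectation. Every other weight has expected square root at most $e^{-\varepsilon^2L/2}$, so their sum vanishes.

Count-based RIS($L-1$) also tends to zero. Its estimated probabilities along an observed trajectory multiply to at least $1/m$, so its weights are at most $m2^{-L}$.

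## 4 Mixture Regression Importance Sampling

The examples suggest that the quantity to estimate is the pool $\bar P$. Suppose some mixture $w_0$ of the functions $w_\pi$, and some number $Z$, satisfy
$$w_\pi\le Zw_0\quad\text{on all prefixes, for all }\pi\in\Pi.\tag{1}$$
We give $Z$ explicitly for each class below. *Mixture regression importance sampling* (MRIS) has three steps.

1. **Cut.** Stop $H_i$ just after the first action at which $\max_{\pi\in\Pi}w_\pi>mZ\,w_e$, and set its return to zero. If there is no such action, keep $H_i$ and its return. Call the result $X_i$.
2. **Fit.** Let $\mathcal X$ be the set of possible results, and let $\mathcal W$ be the convex hull of $\{w_\pi:\pi\in\Pi\}$, as functions on $\mathcal X$. Choose
$$\hat w\in\arg\max_{w\in\mathcal W}\sum_{i=1}^m\log w(X_i).$$
3. **Reweight.** Return
$$\operatorname{MRIS}=\frac1m\sum_{i=1}^mg(X_i)\frac{w_e(X_i)}{\hat w(X_i)}.$$

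### 4.1 Why Mixing and Cutting Help

Differentiating the log-likelihood along the segment from $\hat w$ to any $w\in\mathcal W$ gives
$$\frac1m\sum_{i=1}^m\frac{w(X_i)}{\hat w(X_i)}\le1.\tag{2}$$
Taking $w=w_e$ shows that the MRIS weights average at most one, on every data set. Lower bounds for the returns $g$ and $1-g$ therefore combine into a two-sided bound. As in RIS, it matters that one data set is used for both fitting and reweighting: this is what gives (2).

The cut spares us from modeling policies far from $\pi_e$ in detail. It costs little, because every cut trajectory has $w_e<w_0/m$ by (1). Since $pw_0$ is a distribution on $\mathcal X$,
$$P_e(\text{cut})\le1/m.\tag{3}$$

### 4.2 Theoretical Properties of MRIS

Call $\mathcal N\subset\mathcal W$ *dominating* if each $w\in\mathcal W$ satisfies $w\le(1+1/m)w'$ for some $w'\in\mathcal N$. Let $\kappa$ be the logarithm of the smallest size of such a set. It does not depend on $p$.

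**Theorem 1** (Appendix A). *For every MDP, every rule for selecting the $\pi_i$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\operatorname{MRIS}-v(\pi_e)|\le7\sqrt{\frac{C\,\big(\kappa+\log(4/\delta)\big)}{m}}.$$

If $\Pi$ has $K$ members, we may take $Z=K$, and then $\kappa\le K\log(9mK)$ by Lemma 2. Our main results concern infinite classes.

A *tabular class* assigns each state a known type and contains all policies that depend on the state only through its type. Let $J$ be the number of type–action pairs. Transitions and rewards may depend on the full state, and action probabilities may be zero.

**Theorem 2** (Appendix B). *For a tabular class, (1) holds with $Z=(L+1)^J$. With this choice,*
$$\kappa\le\big(c\log(mL)\big)^{2J+2}$$
*for an absolute constant $c$.*

The second example of Section 3 has $J=2$. There MRIS is consistent with about $\sqrt L\log^7L$ trajectories and no record of the policies, while OIS with the true policies needs exponentially many.

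### 4.3 MRIS with Function Approximation

A *log-linear class* has known features with $\|\phi(s,a)\|_1\le B$, where $B\ge1$, and consists of the policies
$$\pi_\theta(a\mid s)\propto\pi_e(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad\theta\in\Theta=[-1,1]^d.$$
Any linear softmax class that contains $\pi_e$ and has bounded features and parameters lies in such a class after shifting and rescaling.

**Theorem 3** (Appendix C). *For a log-linear class, (1) holds with $Z=e\lceil2BL\rceil^d$. With this choice,*
$$\kappa\le c_{d,B}\;L^{(d-1)/2}\log^{d+3}(mL).$$

Informally, a full trajectory can resolve each of the $d$ coordinates to accuracy $L^{-1/2}$. After the cut, the distance from $\pi_e$ is resolved only on a logarithmic scale, which leaves $d-1$ costly directions. In particular, one unknown parameter per episode, such as a softmax temperature, costs only logarithms.

## 5 Lower Bounds

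We now ask whether a different estimator could do better. Call a sample size $m$ *insufficient* for $(\Pi,\pi_e)$ if the following holds for every estimator. There are a reward function and a distribution on $\Pi$ such that, when the $\pi_i$ are drawn independently from it,
$$\Pr\big(C\le C_0\ \text{ and }\ |\text{estimate}-v(\pi_e)|\ge1/10\big)\ge1/3.$$
Here $C_0$, and $m_0$ below, are absolute constants.

**Theorem 4** (Appendix D). *Consider the MDP with two actions whose state is the sequence of past actions, and let $\pi_e$ be uniform.*

*(a) For each $d\ge2$ and all large $L$, there is a log-linear class with $d$ parameters and $B=1$ for which $m$ is insufficient whenever*
$$m_0\le m\le c_d\,\frac{L^{(d-1)/2}}{(\log L)^{(d+7)/2}},$$
*where $c_d>0$ depends only on $d$.*

*(b) There is a tabular class with $J=2L$ for which $m$ is insufficient whenever $m_0\le m\le2^{J/2}/J^4$.*

Theorems 1, 3 and 4(a) answer our question for log-linear classes. At constant coverage and accuracy, recorded policies require $O(1)$ trajectories. Unrecorded policies require $L^{(d-1)/2}$ in the worst case, up to logarithms, and MRIS achieves this. Part (b) shows that exponential dependence on $J$ in Theorem 2 is unavoidable.

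The construction for (a) is an adaptive test. Each state poses a threshold question about the current policy's parameters, chosen so that both answers are equally likely given the earlier ones. The test identifies the policy. Yet the average of all the candidate policies is *exactly* $\pi_e$, so an on-policy trajectory looks like one from a random candidate.

## 6 Related Work

Henmi et al. (2007) showed that an estimated sampler lowers asymptotic variance, and Hanna et al. (2019) brought the idea to MDPs. Zhou et al. (2025) expand the mean squared error of RIS($n$) for a single Markov behavior policy. Off-policy, their remainder bound is exponential in the horizon.

Kallus et al. (2021) obtain asymptotic efficiency with several, possibly unknown, loggers. Their number is fixed, and each supplies a fixed fraction of the data. Nachum et al. (2019) and Chen et al. (2020) handle multiple unknown policies by estimating stationary density ratios, which requires a model of those ratios on the state space.

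The closest setting is that of Blackwell and Yamauchi (2021), who fit a separate propensity parameter for each trajectory. They reweight a fixed number of final steps, assume mixing, and let $m$ and $L$ grow proportionally. They also allow the parameter to confound the outcome, which we do not.

The closest minimax result is that of Ma et al. (2021). For multi-armed bandits, they show that an unknown behavior policy costs a factor proportional to the support size of $\pi_e$, up to a logarithm. With trajectories as arms, that support is exponential in $L$. For structured classes, Theorems 2–4 give a polylogarithmic factor or a sharp power of $L$ in its place.

Several of our tools are borrowed:

- Fitting a mixing distribution to incidental parameters is due to Kiefer and Wolfowitz (1956), and (2) is the optimality condition studied by Lindsay (1983).
- Tan (2004) fits the coefficients of a finite mixture denominator by likelihood in Monte Carlo integration.
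- Appendix A uses the logarithmic smoothing of Sakhi et al. (2024) as a proof device.
- Bounding the entropy of mixtures by polynomial approximation follows Ghosal and van der Vaart (2001).
- Lemma 5 adapts the moment matching of Wu and Yang (2019) and Ma et al. (2021).
- The adaptive test is modeled on Horstein's (1963) feedback code.

## 7 Discussion and Future Work

Our results are statistical, and we report no experiments. The fit is a concave maximization, but finding a component to add to the mixture is a global search over $\Pi$. The bounds grow at least exponentially in $d$ or $J$, so they are informative when the behavior policies differ in few parameters.

The lower bound is a worst case over features. It would be useful to find the exponent of each feature map, and to close the logarithmic gaps. We also do not know whether the cut is needed by the estimator or only by our proof.

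## 8 Conclusion

Importance sampling remains possible when each unknown behavior policy is seen once. A maximum likelihood mixture, fitted to cut trajectories, pays a polylogarithmic factor for tabular classes. For log-linear classes it pays $L^{(d-1)/2}$ up to logarithms, and that exponent is optimal.

## Appendix A. MRIS Has a Finite-Sample Guarantee

We prove Theorem 1 and then give a general way to bound $\kappa$. All distributions here are on $\mathcal X$. By Cauchy–Schwarz, passing from full to cut trajectories does not increase the coverage.

### A.1 Proof of Theorem 1

**Lemma 1.** *For a fixed $\varphi:\mathcal X\to[0,\infty)$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$\prod_i\varphi(X_i)\le e^\xi\Big(\sum_x\bar P(x)\varphi(x)\Big)^m.$$

*Proof.* Put $\mu_i=\sum_xP_{\pi_i}(x)\varphi(x)$. Each factor $\varphi(X_i)/\mu_i$ has conditional mean at most one, so their product has mean at most one. Apply Markov's inequality, and then the AM–GM inequality to $\prod_i\mu_i$. ∎

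Multiply a smallest dominating set by $p$ to obtain at most $N=e^\kappa$ distributions. Put $\xi=\log(3N^2/\delta)$. For each of these distributions $Q$, define
$$C_Q=\sum_x\frac{P_e(x)^2}{Q(x)},\qquad\lambda_Q=\sqrt{\frac{2\xi+3}{mC_Q}}.$$
Apply Lemma 1 to two families of functions:

- the ratios $Q'/Q$ of two such distributions, set to zero where $Q=0$;
- the functions $(1+\lambda_QfP_e/Q)^{-1}$, for $C_Q<\infty$ and $f\in\{g,1-g\}$.

There are at most $3N^2$ functions, so all the conclusions hold together with probability at least $1-\delta$. Work on this event. Assume $C<\infty$, since otherwise the claim is empty.

Let $\hat Q=p\hat w$. Choose $Q$ and $Q'$ with $\bar P\le(1+1/m)Q$ and $\hat Q\le(1+1/m)Q'$. Then $C_Q\le2C$, and almost surely $Q(X_i)>0$ for all $i$. Each function $\varphi$ in our list satisfies
$$\sum_i\log\varphi(X_i)\le\xi+1+m\log\sum_xQ(x)\varphi(x).$$
Taking $\varphi=Q'/Q$ gives
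$$\sum_i\log\frac{\hat Q(X_i)}{Q(X_i)}\le\xi+2.\tag{4}$$
Write $\lambda=\lambda_Q$, $y=\lambda fP_e/Q$ and $v_f=\sum_xP_e(x)f(x)$. Taking $\varphi=(1+y)^{-1}$, which is at most $1-y+y^2$, gives
$$\sum_i\log(1+y(X_i))\ge m(\lambda v_f-\lambda^2C_Q)-\xi-1.\tag{5}$$

Let $\hat v_f=m^{-1}\sum_if(X_i)P_e(X_i)/\hat Q(X_i)$. Inequality (2), applied to $Q$, yields
$$1+\lambda\hat v_f\ \ge\ \frac1m\sum_i\frac{Q(X_i)}{\hat Q(X_i)}\big(1+y(X_i)\big).$$
Bound the right side below by its geometric mean, take logarithms, and use $\log(1+z)\le z$. By (4) and (5),
$$\hat v_f\ge v_f-\lambda C_Q-\frac{2\xi+3}{\lambda m}\ge v_f-\sqrt{\frac{8C(2\xi+3)}m}\ge v_f-\epsilon,$$
where $\epsilon=6\sqrt{C\log(4N/\delta)/m}$.

Inequality (2), applied to $w_e$, gives $\hat v_g\le1-\hat v_{1-g}\le v_g+\epsilon$. Hence $|\hat v_g-v_g|\le\epsilon$. Finally, $\hat v_g=\operatorname{MRIS}$, and (3) gives $|v_g-v(\pi_e)|\le1/m\le\epsilon/6$. ∎

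### A.2 Dominating Sets from Linear Approximation

**Lemma 2.** *Let $w_*\in\mathcal W$ and $Y\ge1$, and let $V$ be a linear space of functions on $\mathcal X$ of dimension at most $D$. Suppose that for each $\pi\in\Pi$ we have $w_\pi\le Yw_*$, and $|w_\pi-u|\le w_*/(3m)$ for some $u\in V$. Then $\kappa\le D\log(9mY)$.*

*Proof.* Both hypotheses extend to $\mathcal W$ by convexity. All the functions involved vanish where $w_*$ does, so we can use the norm $\|u\|=\max_{w_*>0}|u|/w_*$. Put $\eta=1/(3m)$.

Take any family in $\mathcal W$ with pairwise distances above $3\eta$. Its approximants in $V$ are more than $\eta$ apart and have norm at most $Y+\eta$. Comparing volumes, the family has at most $(1+2(Y+\eta)/\eta)^D\le(9mY)^D$ members.

Let $\{w_k\}$ be a maximal such family. Each $w\in\mathcal W$ satisfies $w\le w_k+w_*/m$ for some $k$. The functions $(w_k+w_*/m)/(1+1/m)$ lie in $\mathcal W$ and form a dominating set. ∎

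For a class of $K$ policies, take $w_*$ to be their average and $V$ their span.

## Appendix B. Tabular Classes

We prove Theorem 2. The idea is to group trajectories by the orders of magnitude of their counts. Within a group, each policy's likelihood is either negligible or close to a low-degree polynomial in a few statistics.

Index the type–action pairs by $j$. A policy is a table $\theta$, and $\theta_e$ is the table of $\pi_e$. A prefix with count vector $\nu$ has $w_\theta=\theta^\nu=\prod_j\theta_j^{\nu_j}$. Let $T_j$ be the total count of the pairs with the same type as $j$. Define
$$M(\nu)=\max_\theta\theta^\nu,\qquad F(\nu,\theta)=\log\big(M(\nu)/\theta^\nu\big)\in[0,\infty].$$
The maximum is attained at $\theta_j=\nu_j/T_j$ on the visited types. Let $w_0$ be the uniform mixture of one maximizer for each $\nu\in\{0,\dots,L\}^J$. This gives (1) with $Z=(L+1)^J$. Put $\Lambda=\log(9mLZ)$.

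**Lemma 3.** *Suppose $\nu_j\le2\nu'_j$ and $\nu'_j\le2\nu_j$ for all $j$. If $F(\nu,\theta_e)$, $F(\nu',\theta_e)$ and $F(\nu,\theta)$ are at most $\Lambda$, then $F(\nu',\theta)\le80\Lambda$.*

*Proof.* Let $\psi(y)=e^y-1-y$, and note that $\psi(y)\ge\min(y^2,|y|)/3$. Since $\sum_j(T_j\theta_j-\nu_j)=0$, we have $F=\sum_jF_j$, where
$$F_j(\nu,\theta)=\begin{cases}\nu_j\,\psi\big(\log(T_j\theta_j/\nu_j)\big)&\text{if }\nu_j>0,\\ T_j\theta_j&\text{if }\nu_j=0.\end{cases}$$
If $\nu_j=0$, then $\nu'_j=0$ and $F_j(\nu',\theta)\le2F_j(\nu,\theta)$.

Suppose $\nu_j>0$, so that $\theta_j$ and $\theta_{e,j}$ are positive. Let $y,y',u,u'$ be the arguments of $\psi$ for $(\nu,\theta)$, $(\nu',\theta)$, $(\nu,\theta_e)$ and $(\nu',\theta_e)$. Then $y'-y=u'-u$. Call this difference $z$; it satisfies $|z|\le\log4$.

We claim that $z^2\le6(\psi(u)+\psi(u'))$. If $|u|,|u'|\le1$, this follows from $z^2\le2u^2+2u'^2$. Otherwise the right side is at least $2$, which exceeds $(\log4)^2$.

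Next, $\psi(z)\le z^2$ and $|e^z-1|\le3\min(1,|z|)$. Treating $|y|\le1$ and $|y|>1$ separately gives $|(e^z-1)y|\le9\psi(y)+\frac32z^2$. Therefore
$$\psi(y')=e^z\psi(y)+\psi(z)+(e^z-1)y\le13\psi(y)+18\psi(u)+18\psi(u').$$
Multiplying by $\nu'_j\le2\nu_j$ gives
$$F_j(\nu',\theta)\le26F_j(\nu,\theta)+36F_j(\nu,\theta_e)+18F_j(\nu',\theta_e).$$
Sum over $j$. ∎

*Proof of Theorem 2.* For $x\in\mathcal X$, let $j$ be its last type–action pair, and let $\nu$ count the earlier pairs. No cut occurred before the last action, so $F(\nu,\theta_e)\le\log(mZ)\le\Lambda$. We have
$$w_\theta(x)=\theta_jM(\nu)e^{-F(\nu,\theta)},\qquad M(\nu)\le eLZ\,w_0(x).\tag{6}$$
For the inequality, take a maximizer for $\nu$ and mix the row containing $j$ with a point mass on $j$ of weight $1/L$. The resulting policy has $w(x)\ge M(\nu)(1-1/L)^{L-1}/L\ge M(\nu)/(eL)$, and (1) applies.

Group the elements of $\mathcal X$ by $j$ and by which of the sets $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$ contains each coordinate of $\nu$. There are at most $J(2+\log_2L)^J$ groups. For each $\theta$ and each group, Lemma 3 leaves two cases:

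- If $F(\nu,\theta)>\Lambda$ throughout the group, approximate $e^{-F}$ by zero.
- Otherwise $0\le F\le80\Lambda$ throughout the group. Approximate $e^{-F}$ by its Taylor polynomial of degree $r-1$, where $r=\lceil600\Lambda\rceil$. The error is at most $(80e\Lambda/r)^r\le e^{-\Lambda}$.

In both cases, (6) shows that the resulting error in $w_\theta(x)$ is at most $eLZe^{-\Lambda}w_0(x)\le w_0(x)/(3m)$.

In the second case, $F$ is a linear combination of the $J+1$ functions $\log M(\nu),\nu_1,\dots,\nu_J$. Any coordinate $k$ with $\theta_k=0$ has $\nu_k=0$ on the group and is omitted. So on each group the approximant is $M(\nu)$ times a polynomial of degree below $r$ in these functions. All the approximants therefore lie in one space of dimension
$$D\le J(2+\log_2L)^J\binom{r+J}{J+1}\le J(2+\log_2L)^J\Big(\frac{e(r+J)}{J+1}\Big)^{J+1}.$$
Since $r=O(J\log(mL))$, we get $D\le(c\log(mL))^{2J+1}$. Apply Lemma 2 with $w_*=w_0$ and $Y=Z$, and enlarge $c$. ∎

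## Appendix C. Log-Linear Classes

We prove Theorem 3 by covering $\Theta$ with thin radial cells, on each of which the likelihood is either negligible or well approximated by polynomials. Implied constants depend only on $d$ and $B$.

All the policies have the same support, so we ignore prefixes with $w_e=0$. The function $\log w_\theta$ is $2BL$-Lipschitz in $\|\cdot\|_\infty$. The uniform mixture over a grid with $\lceil2BL\rceil$ points per coordinate therefore gives (1) with $Z=e\lceil2BL\rceil^d$.

Put $\ell_x(\theta)=\log(w_\theta(x)/w_e(x))$ and $\Lambda=\log(3mZ)+2B$, so that $\Lambda=O(\log(mL))$. One action changes $\ell_x(\theta)$ by at most $2B$. The cut thus ensures
$$\ell_x(\theta)\le\Lambda\qquad\text{for all }x\in\mathcal X,\ \theta\in\Theta.\tag{7}$$

Center the features under $\pi_e(\cdot\mid s)$. This leaves the policies unchanged and gives $\|\phi\|_1\le2B$. Then $\ell_x(\zeta)=\langle S_x,\zeta\rangle-A_x(\zeta)$, where
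$$S_x=\sum_t\phi(s_t,a_t),\qquad A_x(\zeta)=\sum_t\log\sum_a\pi_e(a\mid s_t)\,e^{\langle\zeta,\phi(s_t,a)\rangle}.$$
Extend the pairing bilinearly to $\zeta\in\mathbb C^d$, and define the seminorm
$$\|\zeta\|_x^2=\sum_t\sum_a\pi_e(a\mid s_t)\,|\langle\zeta,\phi(s_t,a)\rangle|^2.$$

**Lemma 4.** *(i) For $\theta\in\Theta$, we have $A_x(\theta)-2A_x(\theta/2)\ge\frac14e^{-2B}\|\theta\|_x^2$.*

*(ii) On the region $\|\operatorname{Re}\zeta\|_\infty\le3$, $\|\operatorname{Im}\zeta\|_\infty\le1/(2B)$, the function $A_x$ is holomorphic and $|A_x(\zeta)|=O(\|\zeta\|_x^2)$.*

*Proof.* (i) For $\alpha\in[0,1]$, the second derivative of $\alpha\mapsto A_x(\alpha\theta)$ is a sum of variances of $\langle\theta,\phi\rangle$ under $\pi_{\alpha\theta}$. Since $\pi_{\alpha\theta}\ge e^{-2B}\pi_e$, it is at least $e^{-2B}\|\theta\|_x^2$. Take the second difference at $0,\frac12,1$, and use $A_x(0)=0$.

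(ii) Fix a state and put $z_a=\langle\zeta,\phi(s,a)\rangle$, so that $|\operatorname{Re}z_a|\le6B$ and $|\operatorname{Im}z_a|\le1$. The sum $E=\sum_a\pi_e(a\mid s)e^{z_a}$ lies in the half-plane $\operatorname{Re}E\ge e^{-6B}\cos1$. This half-plane contains $1$, and the principal logarithm is holomorphic and Lipschitz on it. By centering,
$$|E-1|=\Big|\sum_a\pi_e(a\mid s)(e^{z_a}-1-z_a)\Big|=O\Big(\sum_a\pi_e(a\mid s)|z_a|^2\Big).$$
Sum over the states of $x$. ∎

*Proof of Theorem 3.*

**Cells.** Take an $L^{-1/2}$-net of the boundary of $\Theta$ in $\|\cdot\|_\infty$, with $O(L^{(d-1)/2})$ points. The *base points* are $0$ and the vectors $2^{-k}\omega$, for $\omega$ in the net and integers $0\le k\le\log_2L$. The cell of a base point $b$ is
$$\{\alpha b+u:\ \tfrac12\le\alpha\le1,\ \|u\|_\infty\le L^{-1/2}\}\cap\Theta.$$
These $O(L^{(d-1)/2}\Lambda)$ cells cover $\Theta$. Indeed, if $\|\theta\|_\infty\le L^{-1/2}$, use $b=0$. Otherwise write $\|\theta\|_\infty=\alpha2^{-k}$ and choose $\omega$ near $\theta/\|\theta\|_\infty$.

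Call $x$ *active* for $b$ if $\ell_x(\theta^*)\ge-\Lambda$ for some $\theta^*$ in the cell. If $x$ is not active, then $w_\theta(x)\le w_e(x)/(3m)$ throughout the cell, and we approximate $w_\theta(x)$ by zero.

**Bounds for active trajectories.** Let $x$ be active for $b$, and consider the seminorm
$$q(\zeta)=\Lambda^{-1}|\langle S_x,\zeta\rangle|+\Lambda^{-1/2}\|\zeta\|_x.$$
By (7),
$$A_x(\theta^*)-2A_x(\theta^*/2)=2\ell_x(\theta^*/2)-\ell_x(\theta^*)\le3\Lambda.$$
Lemma 4(i) gives $\|\theta^*\|_x^2=O(\Lambda)$. Lemma 4(ii) then gives $|\langle S_x,\theta^*\rangle|=|\ell_x(\theta^*)+A_x(\theta^*)|=O(\Lambda)$. Thus $q(\theta^*)=O(1)$.

For real $u$ with $\|u\|_\infty\le L^{-1/2}$, we have $\|u\|_x^2\le4B^2$. By (7) and Lemma 4(ii),
$$\pm\langle S_x,u\rangle=\ell_x(\pm u)+A_x(\pm u)\le\Lambda+O(1).$$
Thus $q(u)=O(1)$. Since $\theta^*=\alpha b+u$ with $\alpha\ge\frac12$, it follows that $q(b)=O(1)$.

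**Approximation.** Put $\rho=1/(4B)$ and
$$f_x(z_0,\dots,z_d)=\exp\ell_x\big(z_0b+L^{-1/2}(z_1,\dots,z_d)\big).$$
Suppose each $z_k\in\mathbb C$ is within $\rho$ of $[-1,1]$. Then the argument $\zeta$ of $\ell_x$ lies in the region of Lemma 4(ii), and $q(\zeta)=O(1)$. So $f_x$ is holomorphic there and bounded by $e^{O(\Lambda)}$.

Cover $[-1,1]^{d+1}$ by $O(1)$ cubes of half-width $\rho/2$, with centers in $[-1,1]^{d+1}$. On each cube, keep the Taylor terms of $f_x$ about the center that have degree below $r$ in every variable. By Cauchy's estimates the error is at most $e^{O(\Lambda)}2^{-r}$. This is at most $1/(3m)$ for some $r=O(\Lambda)$.

Let $V$ be spanned by the functions
$$x\mapsto w_e(x)\,\mathbf 1\{x\text{ is active for }b\}\times(\text{a retained Taylor coefficient of }f_x),$$
over all base points and cubes. Its dimension is $O(L^{(d-1)/2}\Lambda^{d+2})$.

For each $\theta$, fix a cell containing it, a representation $\theta=z_0b+L^{-1/2}(z_1,\dots,z_d)$ with $z\in[-1,1]^{d+1}$, and a cube containing $z$. These choices do not depend on $x$. They give an element of $V$ within $w_e/(3m)$ of $w_\theta$. By (7), Lemma 2 applies with $w_*=w_e$ and $Y=e^\Lambda$, and so $\kappa=O(L^{(d-1)/2}\Lambda^{d+3})$. ∎

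## Appendix D. Lower Bound Proofs

We first show that evaluation is hard whenever $\pi_e$ is an average of many distinguishable policies. We then construct such policies. The only reward comes at the last step, and it can be any function of the action sequence. We regard each $P_\pi$ as a distribution on action sequences.

### D.1 Distinguishable Policies That Average to the Target

**Lemma 5.** *Suppose $\Pi$ contains $\pi_e$ and $K$ policies with laws $P_y$, where $K^{-1}\sum_yP_y=P_e$. Suppose also that some decoder $\hat y$ has $P_y(\hat y\ne y)\le1/K$ for all $y$. Then $m$ is insufficient whenever*
$$m_0\le m\le K/\big(4\lceil\log K\rceil^4\big).$$

*Proof.* Put $n=\lceil\log K\rceil$. Since $K\ge m$, every $o(1)$ below tends to zero uniformly as $m\to\infty$.

**Coefficients.** For $1\le j\le n$, let $a_j=\prod_{i\le n,\,i\ne j}i^4/(i^4-j^4)$. Lagrange interpolation at the nodes $j^4$, evaluated at zero, gives
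$$\sum_ja_j=1,\qquad\sum_ja_jj^{4r}=0\quad(1\le r<n).\tag{8}$$
Moreover,
$$|a_j|=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le2\cdot2^{-(j-1)}.$$
Hence $A=\sum_j|a_j|$ lies in $[1,4]$, and $\sum_j|a_j|j^4\le600$.

**Random instances.** Draw a uniform sign $\sigma$. Independently for each label $y$, draw an index $j_y$ with probabilities $|a_j|/A$. Put $x_y=j_y^4$ and $U=\sum_yx_y$. Let $R(y)=1$ if $a_{j_y}$ has sign $\sigma$, and $R(y)=0$ otherwise. A trajectory $h$ earns $R(\hat y(h))$.

Each episode independently uses $\pi_e$ with probability $K/U$, and policy $y$ with probability $(x_y-1)/U$. Because $P_e$ is the average of the $P_y$, the data have the same law as under a second procedure: draw a label $y$ with probability $x_y/U$, then sample from $P_y$.

The $x_y$ have mean at most $600$ and uniformly bounded variance, so $U\le601K$ with probability $1-o(1)$. With probability $1-o(1)$, at least $m/1202$ episodes then use $\pi_e$, which gives $C\le C_0:=1202$.

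Given $\sigma$, the $R(y)$ are independent with mean $\frac12+\frac\sigma{2A}$. Their average is within $1/K$ of $v(\pi_e)$. Therefore
$$\sigma\big(v(\pi_e)-\tfrac12\big)\ge\tfrac1{10}\quad\text{with probability }1-o(1).\tag{9}$$

**The data do not reveal $\sigma$.** Use the second procedure. Replacing each observed reward by the reward of its label changes the data with probability at most $m/K=o(1)$.

Generate the labels as the first $m$ arrivals of independent Poisson processes with rates $\lambda x_y$, where $\lambda=1/(2n^4)$. Since $\lambda U\ge\lambda K\ge2m$, these arrivals occur before time one with probability $1-o(1)$.

For each label, record its number of arrivals by time one, together with its reward if that number is positive. Outside the two exceptional events, the data can be generated from these records without knowing $\sigma$. Given $\sigma$, the records are independent across labels.

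A count of zero has the same probability under both signs. The total variation distance between the two laws of one record is therefore
$$\sum_{k\ge1}\Big|\frac1A\sum_ja_j\,e^{-\lambda j^4}\frac{(\lambda j^4)^k}{k!}\Big|\le\sum_{r\ge n}\frac{(2\lambda n^4)^r}{r!}\le\frac2{n!}.$$
For the first inequality, expand $e^{-z}z^k/k!$ in powers of $z$. There is no constant term, and (8) removes the powers below $n$. The absolute coefficients of $z^r$, summed over $k$, total at most $2^r/r!$.

Over all labels the distance is at most $2K/n!=o(1)$. Thus any estimator satisfies $\sigma(\text{estimate}-\frac12)\le0$ with probability at least $\frac12-o(1)$.

Combining this with (9) and the coverage bound, the event in the definition of insufficiency has probability at least $\frac12-o(1)$. This exceeds $1/3$ once $m_0$ is large enough. Some fixed instance attains at least this average. ∎

### D.2 Proof of Theorem 4

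**(a)** Put $\Delta=d\sqrt{200\log L/L}$. Let $y$ range over a grid of spacing $\Delta$ in $[-1,1]^{d-1}$, with $K=(\lfloor2/\Delta\rfloor+1)^{d-1}$ points. Policy $y$ has parameter $\theta=(y,1)$.

The actions are $a=\pm1$. At time $t$, put $j=1+(t\bmod(d-1))$ and use the features
$$\phi(s,a)=\tfrac a2\big(\mathbf e_j-\tau(s)\,\mathbf e_d\big),\qquad\tau(s)\in[-1,1].$$
Then $\|\phi\|_1\le1$. Policy $y$ plays $+1$ with probability $\operatorname{sig}(y_j-\tau(s))$, where $\operatorname{sig}$ is the logistic function.

Define $\tau$ recursively down the tree. The thresholds at the ancestors of $s$ determine the posterior $\mu_s$ of a uniformly drawn $y$, given the action history $s$. The continuous function
$$\tau\mapsto\sum_y\mu_s(y)\operatorname{sig}(y_j-\tau)$$
is at least $\frac12$ at $-1$ and at most $\frac12$ at $1$. Choose $\tau(s)$ where it equals $\frac12$. Under the uniform mixture, every action is then a fair coin given the past, so $K^{-1}\sum_yP_y=P_e$.

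Two distinct grid points differ by at least $\Delta$ in some coordinate, and that coordinate is used on at least $\lfloor L/(d-1)\rfloor$ steps. Since $\operatorname{sig}'\ge1/10$ on $[-2,2]$, their action probabilities differ by at least $\Delta/10$ on those steps, in every state. The Hellinger affinity of each such step is at most $\sqrt{1-\Delta^2/100}$. By backward induction, for large $L$,
$$\sum_h\sqrt{P_y(h)P_{y'}(h)}\le\exp\Big(-\Big\lfloor\frac L{d-1}\Big\rfloor\frac{\Delta^2}{200}\Big)\le L^{-d}.$$
This affinity bounds $P_y(P_{y'}\ge P_y)$. For large $L$ we have $K^2\le L^{d-1}$, so the maximum likelihood decoder errs with probability at most $KL^{-d}\le1/K$.

Lemma 5 applies with $K$ of order $(L/\log L)^{(d-1)/2}$, which gives the stated range of $m$.

**(b)** Let the type of a state be its time step, so that $J=2L$. The $K=2^L$ deterministic tabular policies produce distinct action sequences, and their average is $P_e$. Since $4\lceil\log K\rceil^4\le4L^4\le J^4$, Lemma 5 gives the claim. ∎
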